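# Splitting Infinitely Many Equations into Inequalities. Regularity Modulus and the Geometry of the Perturbation Space

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider linear systems with bounded coefficients in a Banach space, formed by arbitrarily many inequalities and an equation with values in a Dedekind σ-complete Banach lattice $Y$. Each choice of signs in $Y$ turns the equation into an inequality. We determine the lattices in which these split systems control the stability of every such system. The regularity modulus is always the maximum of the split moduli if and only if $Y$ is finite-dimensional. It is always their supremum if and only if the order intervals of $Y^*$ are compact. Metric regularity of all split systems always implies that of the original system if and only if $Y^*$ is order continuous and no principal ideal of $Y$ is mapped onto an infinite-dimensional quotient of $Y$. The last two properties hold in $c_0$ and $\ell_p$, $1<p<\infty$, and fail in $\ell_1$, $\ell_\infty$ and every $L_p[0,1]$. A reflexive rearrangement invariant space on $[0,1]$ has the last property exactly when it is not contained in $L(\log L)^{1/2}$.

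*Keywords:* Metric regularity, infinite linear systems, intersection mappings, Banach lattices

*Mathematics Subject Classification:* 49J53, 90C34, 46B42, 46E30

## 1. Introduction

Let $X$ be a real Banach space and $Y\neq\{0\}$ a Dedekind σ-complete Banach lattice. We deal with systems

$$\sigma=\{\langle a_t,x\rangle\ge b_t,\ t\in T;\ \ Ax=b\},\tag{1}$$

where $T$ is an arbitrary, possibly empty, set, $\{(a_t,b_t),\ t\in T\}\subset X^*\times\mathbb R$ is bounded, $A:X\to Y$ is a bounded linear operator and $b\in Y$. If $Y$ is a space of functions on a set $S$, then $Ax=b$ is a family of scalar equations indexed by $S$, and the norm of $Y$ specifies how their perturbations are measured.

A *sign choice* is an operator $\gamma=2P-I$, where $P$ is a band projection of $Y$. We write $\Gamma$ for the set of sign choices. In $c_0(S)$ and $\ell_p(S)$ we have $\Gamma=\{-1,1\}^S$, and in $L_p[0,1]$ the sign choices are the measurable functions with values $\pm1$. Each $\gamma\in\Gamma$ gives a *split system*

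$$\{\langle a_t,x\rangle\ge b_t,\ t\in T;\ \ \gamma Ax\ge\gamma b\}.\tag{2}$$

Let $\mathcal F(\sigma)$ and $\mathcal F_\gamma(\sigma)$ be the solution sets of (1) and (2), and put $\mathcal G:=\mathcal F^{-1}$ and $\mathcal G_\gamma:=\mathcal F_\gamma^{-1}$. Then $\mathcal G$ is the intersection mapping of the family $\{\mathcal G_\gamma,\ \gamma\in\Gamma\}$.

All coefficients may be perturbed. We give $Z:=\ell_\infty(T)\times Y$ the maximum norm and fix any norm on $X\times\mathbb R$ inducing the product topology. We identify $\sigma$ with the operator

$$\sigma:X\times\mathbb R\to Z,\qquad \sigma(x,r)=\big((\langle a_t,x\rangle+rb_t)_{t\in T},\ Ax+rb\big),$$

and measure distances between systems in the operator norm. The *regularity modulus* $\operatorname{reg}\mathcal G(\bar x\mid\bar\sigma)$ at $(\bar x,\bar\sigma)\in\operatorname{gph}\mathcal G$ is the infimum of those $\kappa$ for which

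$$d(x,\mathcal F(\sigma))\le\kappa\, d(\sigma,\mathcal G(x))$$

for all $(x,\sigma)$ near $(\bar x,\bar\sigma)$. When it is finite, $\mathcal G$ is *metrically regular* at that point. The same definitions apply to $\mathcal G_\gamma$.

This way of splitting equations is due to Cánovas, Gómez-Senent and Parra [7], who treated $X=\mathbb R^n$ and $Y=\ell_\infty(S)$ with $S$ finite. They proved that the modulus of $\mathcal G$ is the maximum of the moduli of the $\mathcal G_\gamma$ [7, Thm. 4.6]. In particular, $\mathcal G$ is metrically regular when every $\mathcal G_\gamma$ is [7, Prop. 4.4]. Their proof uses the finiteness of $S$ in an induction on the number of equations, and again to make the family $\{\mathcal G_\gamma\}$ equirregular in the sense of [6].

We ask what remains true for infinitely many equations. We say that $Y$ has one of the following properties when the corresponding statement holds for all $X$, all $T$ and all $(\bar x,\bar\sigma)\in\operatorname{gph}\mathcal G$:

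**(Max)** $\operatorname{reg}\mathcal G(\bar x\mid\bar\sigma)=\operatorname{reg}\mathcal G_\gamma(\bar x\mid\bar\sigma)$ for some $\gamma\in\Gamma$.

**(Sup)** $\operatorname{reg}\mathcal G(\bar x\mid\bar\sigma)=\sup_{\gamma\in\Gamma}\operatorname{reg}\mathcal G_\gamma(\bar x\mid\bar\sigma)$.

**(Reg)** If every $\mathcal G_\gamma$ is metrically regular at $(\bar x,\bar\sigma)$, then so is $\mathcal G$.

We characterize all three properties, and they turn out to be different. The last one amounts to an elementary question: if $\gamma Ax\ge\gamma b$ is solvable for every $\gamma$ and every $b$, must $Ax=b$ be solvable for every $b$? The answer is yes in $\ell_2$ and no in $L_2[0,1]$. It is again yes in certain nonatomic spaces close to $L_1[0,1]$.

Dual formulas for regularity moduli in Banach spaces are available for infinite inequality systems [8], for convex multifunctions [11], and for infinite systems with an operator equation [13]. Lemma 2.1 is a version of these known formulas. They give the modulus of each mapping separately, whereas our problem is to select one sign choice for a whole sequence of multipliers.

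On the lattice side, the closest work concerns the disjointly non-singular operators of González, Martínez-Abejón and Martinón [10] and Bilokopytov [4, 5]. Remark 4.4 explains the connection. We have not found the sign problem itself in either line of work.

The paper is organized as follows. Section 2 contains the dual formula and the facts on lattices that we need. Section 3 first identifies what survives under mild assumptions (Propositions 3.1 and 3.2), and then characterizes (Sup) and (Max) (Theorem 3.5). Section 4 characterizes (Reg) (Theorem 4.3) and applies the results to function spaces (Corollary 4.5).

*Remark about notation:* $\mathbb B_Y$ is the closed unit ball of $Y$, and $\mathbb B_Y^+:=\mathbb B_Y\cap Y_+$. For $u\in Y_+$, the principal ideal $Y_u:=\bigcup_n[-nu,nu]$ is regarded as a Banach space with unit ball $[-u,u]$. Operators are linear and bounded. The composition of $f\in Y^*$ with an operator $P$ is written $fP$.

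## 2. Preliminaries

Sign choices commute with band projections. They satisfy $\gamma^2=I$, $|\gamma y|=|y|$ and $|f\gamma|=|f|$ for $y\in Y$ and $f\in Y^*$. We define the *dual orthants*

$$O_\gamma:=\{f\in Y^*\mid f\gamma\ge0\},\qquad\text{so that}\qquad d(f,O_\gamma)=\|(f\gamma)^-\|.$$

Note that a positive $f\in O_\gamma$ satisfies $f\gamma=|f\gamma|=f$.

Systems (1) and (2) read $\sigma(x,-1)\in K_0$ and $\sigma(x,-1)\in K_\gamma$, where

$$K_0:=\ell_\infty(T)_+\times\{0\},\qquad K_\gamma:=\ell_\infty(T)_+\times\gamma Y_+.$$

The positive dual cones are $K_0^+=\ell_\infty(T)^*_+\times Y^*$ and $K_\gamma^+=\ell_\infty(T)^*_+\times O_\gamma$, and the dual norm is $\|(\lambda,f)\|=\|\lambda\|+\|f\|$.

Fix $(\bar x,\bar\sigma)\in\operatorname{gph}\mathcal G$, and put $\bar L:=\bar\sigma(\cdot,0)$ and $\bar z:=\bar\sigma(\bar x,-1)$. The $Y$-component of $\bar z$ is zero. Let $K$ be $K_0$ or some $K_\gamma$. A sequence of unit vectors $z_j^*\in K^+$ is *admissible for $K$* if $\langle z_j^*,\bar z\rangle\to0$. We set

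$$\rho(K):=\inf\Big\{\liminf_j\|\bar L^*z_j^*\|\ \Big|\ (z_j^*)\text{ is admissible for }K\Big\}.$$

By a diagonal argument, $\rho(K)=\lim_j\|\bar L^*z_j^*\|$ for some admissible sequence. Clearly $\rho(K_0)\le\rho(K_\gamma)$.

**Lemma 2.1.** *Let $N:=\|(\bar x,-1)\|$. With the convention $N/0=+\infty$,*

$$\operatorname{reg}\mathcal G(\bar x\mid\bar\sigma)=N/\rho(K_0),\qquad \operatorname{reg}\mathcal G_\gamma(\bar x\mid\bar\sigma)=N/\rho(K_\gamma).$$

**Proof.** We write the proof for $\mathcal G$ and $K=K_0$; the one for $\mathcal G_\gamma$ is identical. Rank-one perturbations and the Hahn–Banach theorem give

$$d(\sigma,\mathcal G(x))=d(\sigma(x,-1),K)/\|(x,-1)\|.\tag{3}$$

Let $\kappa>\operatorname{reg}\mathcal G(\bar x\mid\bar\sigma)$, and consider the systems $(x,r)\mapsto\bar\sigma(x,r)+rw$. By (3), there is $\delta>0$ such that each $w\in\delta\mathbb B_Z$ admits $h\in X$ with $\|h\|\le\kappa\delta/N$ and $\bar z+\bar Lh-w\in K$. Apply a unit vector $z^*\in K^+$ and take the supremum over $w$. This gives

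$$\delta\le\langle z^*,\bar z\rangle+\|\bar L^*z^*\|\,\kappa\delta/N.$$

Hence $\rho(K)\ge N/\kappa$.

Conversely, let $0<r<\rho(K)$. Given $(x,\sigma)$, put $L:=\sigma(\cdot,0)$ and $g:=d(\sigma(\cdot,-1),K)$. Ekeland's principle provides a point $x'$ with $g(x')+r\|x'-x\|\le g(x)$, at which $g$ has a subgradient of norm at most $r$. If $g(x')>0$, the convex chain rule gives a unit vector $z^*\in K^+$ with

$$\langle z^*,\sigma(x',-1)\rangle=-g(x')<0,\qquad\|L^*z^*\|\le r.$$

Suppose that this occurred along a sequence of pairs $(x,\sigma)$ tending to $(\bar x,\bar\sigma)$. Then $x'\to\bar x$, and the vectors $z^*$ would form an admissible sequence showing that $\rho(K)\le r$.

Thus $g(x')=0$ for all nearby pairs, and $d(x,\mathcal F(\sigma))\le g(x)/r$. By (3), the modulus is at most $N/r$. □

**Lemma 2.2.** *If $\bar A$ is onto and $\rho(K_0)=0$, there is a unit vector $z^*\in K_0^+$ with $\bar L^*z^*=0$ and $\langle z^*,\bar z\rangle=0$.*

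**Proof.** Take an admissible sequence with $\bar L^*(\lambda_j,f_j)\to0$. Since $\bar A^*$ is bounded below, $\liminf_j\|\lambda_j\|>0$. As $\|\lambda_j\|=\langle\lambda_j,\mathbf 1\rangle$, any weak* cluster point of the sequence is nonzero. Normalizing it gives $z^*$. □

We use the following standard facts; see [2, Chs. 1 and 4], [12, Sec. 2.4] and [17].

**(B1)** A Banach lattice is order continuous if and only if its order intervals are weakly compact, and if and only if its order bounded disjoint sequences are norm null. Its order intervals are norm compact if and only if it is discrete and order continuous. In an order continuous dual lattice, increasing norm bounded sequences converge.

**(B2)** $Y^*$ is order continuous if and only if every bounded disjoint sequence in $Y_+$ is weakly null. In that case, for all $\phi\in Y^*_+$ and $\varepsilon>0$ there is $u\in Y_+$ with $\phi((|y|-u)^+)\le\varepsilon$ for $y\in\mathbb B_Y$. Consequently,

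$$\|f\|\le\varepsilon+|f|(u)\quad\text{whenever }|f|\le\phi.\tag{4}$$

**(B3)** If $Y$ is order continuous, then every $f\in Y^*$ lies in a dual orthant, because $f^+$ and $f^-$ have disjoint carriers. It follows that every disjoint sequence $(h_n)$ in $Y^*$ lies in a single dual orthant: apply the first assertion to an absolutely convergent series $\sum c_nh_n$ with all $c_n>0$.

The next two lemmas describe what happens without order continuity. Given a disjoint sequence $(u_n)$ in $Y_+$, we write $P_n$ for the projection onto the band generated by $u_n$.

**Lemma 2.3.** *If $Y$ is not order continuous, there are positive operators $J:\ell_\infty\to Y$ and $R:Y\to\ell_\infty$ with $RJ=I$. There is also a functional $\mu\in Y^*$ belonging to no dual orthant.*

**Proof.** By (B1), there is an order bounded disjoint sequence $u_n\ge0$ with $\|u_n\|\ge1$. Choose positive $\phi_n=\phi_nP_n$ with $\|\phi_n\|\le1$ and $\phi_n(u_n)=1$. Put $Ry:=(\phi_n(y))_n$, and $J\alpha:=\sup_n\alpha_nu_n$ for $\alpha\ge0$, extended linearly. Then $RJ=I$.

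For a free ultrafilter $\mathcal U$ on $\mathbb N$, let

$$\mu(y):=\sum_{n\ge1}2^{-n}\phi_n(y)-\lim_{\mathcal U}\phi_n(y).$$

If $\mu\in O_\gamma$, then $2^{-n}\phi_n=\mu P_n\in O_\gamma$, so $\phi_n\gamma=\phi_n$ for all $n$. Thus $\mu=\mu\gamma\ge0$. However, $\mu(J(0,1,1,\dots))=-1/2$. □

**Lemma 2.4.** *If $Y^*$ is not order continuous, there is a surjective operator $Q:Y\to c_0$ such that $Q(\gamma\mathbb B_Y^+)$ contains a closed ball of radius $1/8$ for every $\gamma\in\Gamma$.*

**Proof.** By (B2), there are disjoint $u_n\in\mathbb B_Y^+$ and $\phi\in Y^*_+$ with $\phi(u_n)\ge2$. Let $(z_n)$ be dense in $\mathbb B:=\mathbb B_{c_0}$, and put

$$Qy:=\sum_n\phi(P_ny)z_n.$$

This operator is bounded, since $\sum_n|\phi(P_ny)|\le\phi(|y|)$.

Fix $\gamma=2P-I$, and let $C:=\operatorname{cl}Q(\gamma\mathbb B_Y^+)$. One of the vectors $Pu_n$ and $(I-P)u_n$, say $w$, has $\phi(w)\ge1$. Then $w/\phi(w)\in\mathbb B_Y^+$ and $Q(\gamma w/\phi(w))=\pm z_n$. Hence $\mathbb B\subset C\cup(-C)$.

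We claim that $C$ contains a ball $z+\frac14\mathbb B$. If $\frac14\mathbb B\not\subset C$, separation gives a unit vector $c\in\ell_1$ with $\sup_Cc<1/4$. Choose $z_0$ with $\|z_0\|\le3/4$ and $c(z_0)\ge1/2$. The ball $z_0+\frac14\mathbb B$ lies in $\mathbb B\setminus C$, hence in $-C$. This proves the claim.

Finally, let $\|w_0\|\le1/8$. Choose $y_k\in\gamma\mathbb B_Y^+$ recursively so that $w_k:=2w_{k-1}+z-Qy_k$ has norm at most $1/8$. Then $z+w_0=Q(\sum_{k\ge1}2^{-k}y_k)\in Q(\gamma\mathbb B_Y^+)$. Since its range contains a ball, $Q$ is onto. □

## 3. Regularity modulus for infinitely many sign choices

We begin with a positive result. It covers $c_0(S)$, $\ell_p(S)$ and $L_p[0,1]$ for all $1\le p\le\infty$.

**Proposition 3.1.** *Assume that $Y$ or $Y^*$ is order continuous, and let $(\bar x,\bar\sigma)\in\operatorname{gph}\mathcal G$.*

*(i) $\mathcal G$ is metrically regular at $(\bar x,\bar\sigma)$ if and only if $\sup_\gamma\operatorname{reg}\mathcal G_\gamma(\bar x\mid\bar\sigma)<+\infty$.*

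*(ii) If $T$ is finite, then $\operatorname{reg}\mathcal G(\bar x\mid\bar\sigma)=\sup_\gamma\operatorname{reg}\mathcal G_\gamma(\bar x\mid\bar\sigma)$.*

**Proof.** We first show that $\bigcup_\gamma O_\gamma$ is dense in $Y^*$. For order continuous $Y$ this follows from (B3). If $Y^*$ is order continuous, take $u$ as in (4) with $\phi=|f|$. Then

$$d(f,O_\gamma)\le\varepsilon+(f\gamma)^-(u)=\varepsilon+\tfrac12\big(|f|(u)-f(\gamma u)\big).$$

By Freudenthal's spectral theorem, the convex hull of $\{\gamma u,\ \gamma\in\Gamma\}$ is dense in $[-u,u]$. Hence $\sup_\gamma f(\gamma u)=|f|(u)$, and density follows.

Let $\rho_0$ be the infimum of $\|\bar L^*z^*\|$ over the unit vectors $z^*\in K_0^+$ with $\langle z^*,\bar z\rangle=0$. Approximating the $Y^*$-component of $z^*$, we obtain

$$\rho(K_0)\le\inf_\gamma\rho(K_\gamma)\le\rho_0.$$

If $T$ is finite, the multipliers of the inactive inequalities tend to zero along admissible sequences. Thus $\rho_0=\rho(K_0)$, which gives (ii).

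For (i), it suffices to show that $\rho(K_0)=0$ implies $\rho_0=0$. If $\bar A$ is onto, this is Lemma 2.2. Otherwise $\bar A^*$ is not bounded below, and we use vectors of the form $(0,f)$. □

The proof in [7] rests on the identity

$$d(x,\mathcal F(\sigma))=\sup_{\gamma\in\Gamma}d(x,\mathcal F_\gamma(\sigma)),\tag{5}$$

which is condition (L1) of that paper when $\Gamma$ is finite. The next result explains why we do not follow that route.

**Proposition 3.2.** *Let $Y=\ell_\infty$. Then (5) holds for all $x\in X$, all $T$ and all systems (1) if and only if $X$ is reflexive.*

**Proof.** The inequality "$\ge$" is trivial. Let $X$ be reflexive, and let $r$ exceed the right-hand side of (5). Let $C$ be the set of points of $x+r\mathbb B_X$ satisfying the inequalities indexed by $T$. It is convex and weakly compact.

For each $m$, the projection of $A(C)-b$ onto the first $m$ coordinates is a compact convex set meeting every closed orthant. By separation it contains zero, as in [7, Lem. 4.1]. Weak compactness now gives a point of $C\cap\mathcal F(\sigma)$.

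Suppose that $X$ is not reflexive, and take a unit vector $g\in X^*$. The set $\{g=1\}\cap2\mathbb B_X$ is bounded and weakly closed, omits zero, and is not weakly compact. By the Kadec–Pełczyński theorem [1, Thm. 1.5.6], it contains a basic sequence $(e_n)_{n\ge0}$. Extend its coefficient functionals to a bounded sequence $(e_n^*)$ in $X^*$.

Describe $C:=\operatorname{cl}\operatorname{conv}\{e_n\}$ by inequalities indexed by $\mathbb B_{X^*}$, and add the equations

$$e_n^*(x)-e_0^*(x)=0,\qquad n\ge1.$$

If $\gamma_n=1$ for some $n$, then $e_n\in\mathcal F_\gamma(\sigma)$. Otherwise $e_0\in\mathcal F_\gamma(\sigma)$. Thus $d(0,\mathcal F_\gamma(\sigma))\le2$ for all $\gamma$.

A point of $\mathcal F(\sigma)$ would have all its coefficients equal. These tend to zero, so the point would be zero. Since $g=1$ on $C$, we conclude that $\mathcal F(\sigma)=\varnothing$. □

The negative assertions about the moduli will come from one family of systems. Given $f_n\in Y^*$ with $\|f_n\|\to a>0$, take $X:=Y\times\mathbb R$ with the maximum norm, $\bar x:=0$, and

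$$\bar\sigma:=\{\xi-f_n(y)\ge-1/n,\ n\in\mathbb N;\ \ y=0\},\tag{6}$$

in the variable $(y,\xi)$. For a sequence $(\lambda_j,h_j)$ admissible for $K_0$, we write

$$g_j(y):=\langle\lambda_j,(f_n(y))_n\rangle,\qquad\delta_j:=\|h_j-g_j\|,\qquad\theta_j:=\|\bar L^*(\lambda_j,h_j)\|=\delta_j+\|\lambda_j\|.$$

We regard $\lambda_j$ as a finitely additive measure on $\mathbb N$.

**Lemma 3.3.** *For system (6), $\rho(K_0)=1/(1+a)$. Every admissible sequence satisfies $\lambda_j(\{n\})\to0$ for each $n$, and*

$$\theta_j\ge1-\|g_j\|,\qquad(1+a)\theta_j\ge1+a\delta_j-o(1).\tag{7}$$

**Proof.** Admissibility gives $\langle\lambda_j,(1/n)_n\rangle\to0$. Hence $\lambda_j(\{n\})\to0$ for each $n$, and $\|g_j\|\le a\|\lambda_j\|+o(1)$. Therefore

$$1=\|\lambda_j\|+\|h_j\|\le\theta_j+\|g_j\|\le\theta_j+a(\theta_j-\delta_j)+o(1).$$

This proves (7), and so $\rho(K_0)\ge1/(1+a)$. Equality is given by the sequence $(\mathrm{ev}_j,f_j)/(1+\|f_j\|)$, where $\mathrm{ev}_j$ is evaluation at $j$. □

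**Lemma 3.4.** *Suppose that some order interval of $Y^*$ is not compact. Then there are a weak\* null sequence of unit vectors $f_n\in Y^*$, a constant $C>0$, and vectors $v_\gamma\in Y$ such that*

$$\|g\|\le\tfrac14+C\,d(g,O_\gamma)+g(v_\gamma)\tag{8}$$

*for all $\gamma\in\Gamma$ and all $g=\sum c_nf_n$ with $\sum|c_n|\le1$.*

**Proof.** Assume first that $Y^*$ is order continuous. The interval is weakly compact, so it contains a weakly convergent sequence with no norm convergent subsequence. Subtracting the limit and normalizing, we get weakly null unit vectors $f_n$ with $|f_n|\le\phi$ for some $\phi$. Take $u$ as in (4) with $\varepsilon=1/4$. Since $|g|\le\phi$,

$$\|g\|\le\tfrac14+|g|(u)=\tfrac14+g(\gamma u)+2(g\gamma)^-(u)\le\tfrac14+g(\gamma u)+2\|u\|\,d(g,O_\gamma).$$

If $Y^*$ is not order continuous, take $Q$ from Lemma 2.4. Put $f_n:=Q^*e_n/\|Q^*e_n\|$, where $(e_n)$ is the unit basis of $\ell_1$. As $Q^*$ is bounded below, $(f_n)$ is weak* null, and each $g$ under consideration equals $Q^*c$ for some $c\in\ell_1$.

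Choose $v\in Y$ with $Qv+\frac18\mathbb B_{c_0}\subset Q(\gamma\mathbb B_Y^+)$. Since $g\ge-d(g,O_\gamma)$ on $\gamma\mathbb B_Y^+$, we get $g(v)-\frac18\|c\|\ge-d(g,O_\gamma)$. Hence

$$\|g\|\le8\|Q\|\,\big(d(g,O_\gamma)+g(v)\big),$$

which implies (8). □

**Theorem 3.5.** *Let $Y$ be a Dedekind σ-complete Banach lattice.*

*(i) $Y$ has* (Sup) *if and only if every order interval of $Y^*$ is norm compact.*

*(ii) $Y$ has* (Max) *if and only if it is finite-dimensional.*

**Proof.** *(i), necessity.* Suppose that some order interval of $Y^*$ is not compact, and consider (6) with the sequence of Lemma 3.4. Then $a=1$ and $\rho(K_0)=1/2$.

Let $(\lambda_j,h_j)$ be admissible for $K_\gamma$. Since $(f_n(y))_n\in c_0$ for every $y$, we have $g_j=\sum_n\lambda_j(\{n\})f_n$, and $g_j\to0$ weak*. Moreover, $d(g_j,O_\gamma)\le\delta_j$. From (7) and (8),

$$\theta_j\ge\tfrac34-C\delta_j-o(1),\qquad 2C\theta_j\ge C+C\delta_j-o(1).$$

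Adding these inequalities yields

$$\inf_\gamma\rho(K_\gamma)\ge\frac{C+3/4}{1+2C}>\frac12.$$

By Lemma 2.1, (Sup) fails.

*(i), sufficiency.* Let the order intervals of $Y^*$ be compact. We first check that $Y$ is order continuous. Otherwise take $J$ and $R$ from Lemma 2.3, and let $m$ be a Banach limit. The interval $[-m,m]\subset J^*[-R^*m,R^*m]$ would be compact. Let $r_k\in\ell_\infty$ be the periodic sequence of signs given by the $k$-th binary digit. The functionals $\alpha\mapsto m(r_k\alpha)$ belong to $[-m,m]$, and their mutual distances are at least $1$, a contradiction.

By (B1), we may regard $Y^*$ as a lattice of functions on a set $\Omega$, in which the finitely supported functions are dense. Take any system and an admissible sequence with $\|\bar L^*(\lambda_j,f_j)\|\to\rho(K_0)$. The supports of the $f_j$ are countable. Passing to a subsequence, we may assume that $f_j$ converges pointwise to a function $g$. Then $\|g\mathbf 1_F\|\le1$ for all finite $F\subset\Omega$.

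Fix $0<\varepsilon<1/2$. There is a finite set $F_0$ such that $\|g\mathbf 1_F\|\le\varepsilon$ for every finite $F$ disjoint from $F_0$. Indeed, otherwise some increasing bounded sequence $|g|\mathbf 1_{E_k}$, with $E_k$ finite, would fail to converge, contrary to (B1).

Choose successively $j_1<j_2<\cdots$ and finite sets $F_0\subset F_1\subset\cdots$ with

$$\|(f_{j_k}-g)\mathbf 1_{F_{k-1}}\|+\|f_{j_k}\mathbf 1_{\Omega\setminus F_k}\|\le\varepsilon.$$

Then $h_k:=g\mathbf 1_{F_0}+f_{j_k}\mathbf 1_{F_k\setminus F_{k-1}}$ satisfies $\|h_k-f_{j_k}\|\le2\varepsilon$.

The vectors $g\mathbf 1_{F_0}$ and $f_{j_k}\mathbf 1_{F_k\setminus F_{k-1}}$, $k\ge1$, are pairwise disjoint. By (B3) they lie in a single $O_\gamma$, and hence so do all the $h_k$. Normalizing $(\lambda_{j_k},h_k)$ gives an admissible sequence for $K_\gamma$, and

$$\rho(K_\gamma)\le\frac{\rho(K_0)+2\varepsilon\|\bar L\|}{1-2\varepsilon}.$$

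Letting $\varepsilon\downarrow0$ proves (Sup).

*(ii).* If $\dim Y<\infty$, then $\Gamma$ is finite and (i) applies.

Otherwise $Y_+$ contains an infinite disjoint sequence of unit vectors. With the associated projections $P_n$, choose positive unit functionals $\phi_n=\phi_nP_n$. Put $f:=\frac14\sum_{n\ge1}2^{-n}\phi_n$, so that $\|f\|\le1/4$. Choose a subsequence such that $f_k:=f-\phi_{n_k}$ satisfies $\|f_k\|\to a$. Then $a\ge3/4$. Consider the corresponding system (6).

Suppose that $\rho(K_\gamma)=\rho(K_0)$ for some $\gamma$. Take an admissible sequence for $K_\gamma$ with $\theta_j\to1/(1+a)$. By (7),

$$\delta_j\to0,\qquad\|\lambda_j\|\to\frac1{1+a},\qquad\liminf_j\|g_j\|\ge\frac a{1+a}.\tag{9}$$

Here $g_j(y)=\|\lambda_j\|f(y)-\langle\lambda_j,(\phi_{n_k}(y))_k\rangle$. Since $\lambda_j(\{k\})\to0$ for each $k$, both $g_jP_n$ and $h_jP_n$ converge to $2^{-n}\phi_n/(4+4a)$. As $h_jP_n\in O_\gamma$, it follows that $\phi_n\in O_\gamma$, and so $\phi_n\gamma=\phi_n$ for every $n$.

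Consequently $g_j\gamma=g_j$, and $\|g_j^-\|=d(g_j,O_\gamma)\le\delta_j$. On the other hand, $g_j^+\le\|\lambda_j\|f$. Thus $\limsup_j\|g_j\|\le1/(4+4a)$, which contradicts (9). □

The counterexamples in this proof use countably many inequalities whose slacks tend to zero. For (Sup), Proposition 3.1(ii) shows that infinitely many inequalities are needed whenever $Y$ or $Y^*$ is order continuous.

## 4. Application to the metric regularity of infinite systems of equations

We call an operator $A:X\to Y$ *sign-surjective* if $\gamma Ax\ge\gamma b$ has a solution for every $\gamma\in\Gamma$ and every $b\in Y$. This is equivalent to

$$\inf\{\|A^*f\|\mid f\in O_\gamma,\ \|f\|=1\}>0\quad\text{for every }\gamma\in\Gamma.\tag{10}$$

Indeed, if $A(X)-\gamma Y_+=Y$, the Robinson–Ursescu theorem [15] gives $r>0$ with $r\mathbb B_Y\subset A(\mathbb B_X)-\gamma Y_+$. The infimum in (10) is then at least $r$. Conversely, that infimum is $\rho(K_\gamma)$ for the system $\{Ax=0\}$. If it is positive, Lemma 2.1 gives solvability for small $b$, and homogeneity gives it for all $b$.

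We will also use the following consequence of the duality between surjectivity and boundedness below. For $u\in Y_+$, one has $A(X)+Y_u=Y$ if and only if there is $c>0$ such that

$$c\|f\|\le\|A^*f\|+|f|(u)\quad\text{for all }f\in Y^*.\tag{11}$$

**Proposition 4.1.** *Let $Y$ and $Y^*$ be order continuous. An operator $A:X\to Y$ is sign-surjective if and only if it has dense range and $A(X)+Y_u=Y$ for some $u\in Y_+$.*

**Proof.** Suppose that $A$ has dense range and that (11) holds. Given $\gamma$, choose $x$ with $\|Ax-\gamma u\|\le c/2$. For $f\in O_\gamma$ we have $|f|(u)=f(\gamma u)$, and so

$$c\|f\|\le(1+\|x\|)\|A^*f\|+\tfrac c2\|f\|.$$

This proves (10).

Conversely, let $A$ be sign-surjective. By (10) and (B3), $A^*$ is injective, so $A$ has dense range. Suppose that (11) fails for all $u$ and $c$. We construct unit vectors $f_n\in Y^*$ recursively. Put $\phi_n:=4^n\sum_{i<n}|f_i|$, take $u$ as in (4) for $\phi_n$ and $\varepsilon=1/n$, and choose $f_n$ with $\|A^*f_n\|+|f_n|(u)\le1/n$. Then $\||f_n|\wedge\phi_n\|\le2/n$.

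We now apply the usual disjointification. Let

$$w:=\sum_{i\ge1}2^{-i}|f_i|,\qquad d_n:=(|f_n|-\phi_n-2^{-n}w)^+.$$

For $m<n$ we have

$$d_n\le(|f_n|-4^n|f_m|)^+,\qquad d_m\le4^{-n}(4^n|f_m|-|f_n|)^+,$$

so the $d_n$ are pairwise disjoint. Hence so are the vectors $h_n:=f_n^+\wedge d_n-f_n^-\wedge d_n$. Moreover,

$$|f_n-h_n|=|f_n|-d_n=|f_n|\wedge(\phi_n+2^{-n}w),$$

so that $\|f_n-h_n\|\le2/n+2^{-n}$. Thus $\|h_n\|\to1$ and $A^*h_n\to0$. By (B3), all the $h_n$ lie in one dual orthant. This contradicts (10). □

The next lemma produces all the counterexamples to (Reg).

**Lemma 4.2.** *Let $Q:Y\to H$ and $D:E\to H$ be operators between Banach spaces, with $Q$ onto and $D$ not onto. Suppose that $D(E)-Q(\gamma Y_+)=H$ for every $\gamma$. Then some sign-surjective operator into $Y$ is not onto.*

*The supposition holds, in particular, if $D$ has dense range and every $Q(\gamma Y_+)$ has nonempty interior.*

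**Proof.** Let $X:=\{(y,e)\in Y\times E\mid Qy=De\}$ and $A(y,e):=y$. The range $Q^{-1}(D(E))$ of $A$ is a proper subspace of $Y$. Given $b$ and $\gamma$, write $Qb=De-Qk$ with $k\in\gamma Y_+$. Then $x:=(b+k,e)$ belongs to $X$, and $\gamma(Ax-b)\ge0$.

The last assertion holds because a dense set meets every translate of a nonempty open set. □

**Theorem 4.3.** *For a Dedekind σ-complete Banach lattice $Y$, the following are equivalent:*

*(i) $Y$ has* (Reg)*;*

*(ii) every sign-surjective operator from a Banach space into $Y$ is onto;*

*(iii) $Y^*$ is order continuous, and every closed subspace $M\subset Y$ such that $M+Y_u=Y$ for some $u\in Y_+$ has finite codimension.*

*These conditions imply that $Y$ is order continuous.*

**Proof.** *(i) ⇒ (ii).* Apply (Reg) and Lemma 2.1 to the system $\{Ax=0\}$, with $T=\varnothing$. By (10), $A^*$ is bounded below, and so $A$ is onto.

*(ii) ⇒ (iii).* Suppose first that $Y$ is not order continuous, and take $\mu$ from Lemma 2.3. Since $\mu\notin O_\gamma\cup O_{-\gamma}$, we have $\mu(\gamma Y_+)=\mathbb R$ for all $\gamma$. Lemma 4.2, with $Q=\mu$ and $D=0$, contradicts (ii). Thus $Y$ is order continuous.

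If $Y^*$ is not order continuous, we reach the same contradiction with $Q$ from Lemma 2.4 and $D$ the inclusion of $\ell_1$ in $c_0$.

Finally, suppose that $M+Y_u=Y$, where $M$ is closed and has infinite codimension. By the open mapping theorem, the image of $[-u,u]$ in $Y/M$ is a neighborhood of zero. It is weakly compact by (B1), so $Y/M$ is reflexive. Hence $Y/M$ has a separable infinite-dimensional quotient $H$, namely the dual of any separable infinite-dimensional closed subspace of $(Y/M)^*$.

Let $Q:Y\to H$ be the resulting surjection. Since $\gamma u+[-u,u]\subset\gamma Y_+$, every $Q(\gamma Y_+)$ has nonempty interior. Take a compact operator $D:\ell_1\to H$ with dense range. It is not onto, and Lemma 4.2 again contradicts (ii).

*(iii) ⇒ (ii).* The lattice $Y$ is order continuous. Otherwise Lemma 2.3 would give $\ker R+Y_u=Y$ for $u=J\mathbf 1$, with $\ker R$ of infinite codimension.

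Let $A$ be sign-surjective. By Proposition 4.1, it has dense range and $A(X)+Y_u=Y$ for some $u$. By (11), there is $\varepsilon>0$ such that $A_0(X)+Y_u=Y$ whenever $\|A_0-A\|\le\varepsilon$.

Suppose that $A$ is not onto. Then $A^*$ is injective and its range is not closed. Hence $A^*$ is not bounded below on any closed subspace of finite codimension. We construct a biorthogonal system $(y_n,f_n)$ with

$$\|f_n\|=1,\qquad\|A^*f_n\|\le\varepsilon6^{-n},\qquad\|y_n\|\le3^n.$$

At step $n$, choose a unit vector $f_n$ that vanishes at $y_1,\dots,y_{n-1}$ and satisfies the second condition. Take $w$ with $\|w\|\le2$ and $f_n(w)=1$, and put $y_n:=w-\sum_{i<n}f_i(w)y_i$. Then $\|y_n\|\le2(1+\sum_{i<n}3^i)\le3^n$.

The operator

$$A_0x:=Ax-\sum_{n\ge1}f_n(Ax)y_n$$

satisfies $\|A_0-A\|\le\varepsilon$. Its range lies in $M:=\bigcap_n\ker f_n$, which has infinite codimension. Thus $M+Y_u=Y$, contrary to (iii).

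*(ii) ⇒ (i).* Let every $\mathcal G_\gamma$ be metrically regular at $(\bar x,\bar\sigma)$, so that every $\rho(K_\gamma)$ is positive. Constant sequences $(0,f)$, with $f$ a unit vector of $O_\gamma$, are admissible for $K_\gamma$. Hence $\bar A$ satisfies (10), and it is onto by (ii).

If $\rho(K_0)=0$, take $z^*=(\lambda,f)$ from Lemma 2.2. We have seen that (ii) makes $Y$ order continuous, so $f\in O_\gamma$ for some $\gamma$ by (B3). Then $\rho(K_\gamma)=0$, a contradiction. Thus $\mathcal G$ is metrically regular at $(\bar x,\bar\sigma)$. □

**Remark 4.4.** The second condition in (iii) says that every inclusion $Y_u\to Y$ is strictly cosingular. The construction of $A_0$ is the classical perturbation argument for such operators; see [16].

Disjoint sequences are the link with [10]. Inequality (11) is an analogue, for adjoint operators, of the description of disjointly non-singular operators in [4]. The implication (iii) ⇒ (ii) parallels [5, Prop. 2.3], according to which all such operators on a lattice are upper semi-Fredholm exactly when all its dispersed subspaces are finite-dimensional. What we add here is the relation with sign choices, including the necessity of order continuity for both $Y$ and $Y^*$.

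We now apply the two theorems to concrete spaces. Let $G$ be the closure of $L_\infty[0,1]$ in the Orlicz space $\exp L^2$. Its Köthe dual is the Zygmund space $L(\log L)^{1/2}$.

We use the following theorem of Astashkin, Hernández and Semenov [3]; see also [14]. An inclusion $E\subset F$ of rearrangement invariant spaces on $[0,1]$ is strictly singular if and only if it is disjointly strictly singular and $G\not\subset E$. Here *strictly singular* means not bounded below on any infinite-dimensional subspace. *Disjointly strictly singular* means not bounded below on the span of any disjoint sequence of nonzero functions.

**Corollary 4.5.**

*(i) The spaces $c_0(S)$ and $\ell_p(S)$, $1<p<\infty$, have* (Sup) *and* (Reg) *for every nonempty set $S$.*

*(ii) The spaces $\ell_1$, $\ell_\infty$ and $L_p[0,1]$, $1\le p\le\infty$, have neither property.*

*(iii) A reflexive rearrangement invariant space $Y$ on $[0,1]$ never has* (Sup)*. It has* (Reg) *if and only if $Y\not\subset L(\log L)^{1/2}$.*

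**Proof.** (i) These spaces and their duals have compact order intervals. If $M+Y_u=Y$, then $Y/M$ has a compact neighborhood of zero, so it is finite-dimensional. Theorems 3.5 and 4.3 apply.

(iii) Both $Y$ and $Y^*$ are order continuous, and $Y^*$ is the Köthe dual of $Y$. It is not discrete, so (Sup) fails.

A closed subspace $M$ satisfies $M+Y_u=Y$ if and only if

$$\|f\|_{Y^*}\le C\int_0^1|f|\,u\quad\text{for all }f\in M^\perp$$

for some $C$. Approximate $u$ within $1/(2C)$ in $Y$ by a bounded function. We see that such a $u$ exists exactly when the norms of $Y^*$ and $L_1$ are equivalent on $M^\perp$. By reflexivity, every closed subspace of $Y^*$ is of the form $M^\perp$. Hence (Reg) is equivalent to the strict singularity of the inclusion $Y^*\subset L_1$.

This inclusion is disjointly strictly singular, because disjoint sequences in $L_1$ span $\ell_1$, which does not embed in $Y^*$. By [3], it is strictly singular if and only if $G\not\subset Y^*$. By Köthe duality, this means that $Y\not\subset L(\log L)^{1/2}$.

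(ii) For $L_p$ with $1<p<\infty$, apply (iii). In each remaining case, $Y$ or $Y^*$ is not order continuous. Theorems 3.5 and 4.3 and their proofs show that each of (Sup) and (Reg) requires the order continuity of both. □

**Remark 4.6.** Spaces with (Reg) do occur in part (iii). Take $y_0\in L_1\setminus L(\log L)^{1/2}$. The functions submajorized by $y_0$ in the Hardy–Littlewood sense form a convex, solid, rearrangement invariant and weakly compact subset of $L_1$. The construction of Davis, Figiel, Johnson and Pełczyński [9], applied to this set, gives a reflexive rearrangement invariant space containing $y_0$. This space has (Reg) but not (Sup). Since $\ell_2$ has (Sup) but not (Max), the three properties are pairwise different.

We end with a class of equations for which Proposition 4.1 gives an explicit test.

**Example 4.7.** Let $X=Y$ be the real space $L_2(\mathbb T)$, and let $A$ be the Fourier multiplier with a bounded, real and even symbol $m$. Recall that a subset of $\mathbb Z$ is a $\Lambda(2)$ set if the $L_1$ and $L_2$ norms are equivalent on the functions with spectrum in it.

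*The operator $A$ is sign-surjective if and only if $m$ never vanishes and $E_\varepsilon:=\{n\mid|m(n)|<\varepsilon\}$ is a $\Lambda(2)$ set for some $\varepsilon>0$.*

Indeed, $A$ has dense range exactly when $m$ never vanishes. Approximating $u$ by bounded functions, we see that (11) holds for some $u$ if and only if, for some $c>0$,

$$c\|f\|_2\le\|Af\|_2+\|f\|_1\quad\text{for all }f\in L_2(\mathbb T).$$

This inequality makes $E_{c/2}$ a $\Lambda(2)$ set. Conversely, let $E_\varepsilon$ be a $\Lambda(2)$ set with constant $C$. Write $f=f_1+f_2$, with spectra in $E_\varepsilon$ and in its complement, respectively. Then

$$\|f_2\|_2\le\|Af\|_2/\varepsilon,\qquad\|f_1\|_2\le C(\|f\|_1+\|f_2\|_2),$$

and the inequality follows.

For instance, put $m(\pm2^k)=1/k$ for $k\ge1$, and $m(n)=1$ otherwise. Lacunary sets are $\Lambda(2)$ sets. Hence $\gamma Ax\ge\gamma b$ is solvable for every measurable choice of signs $\gamma$ and every $b\in L_2(\mathbb T)$, and every $\mathcal G_\gamma$ is metrically regular at the solution $\bar x=0$ of $\{Ax=0\}$. Nevertheless, $Ax=b$ has no solution for some arbitrarily small $b$. By Proposition 3.1, the split moduli, although all finite, are unbounded.

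## References

[1] F. Albiac, N. J. Kalton: Topics in Banach Space Theory, Springer, New York (2006).

[2] C. D. Aliprantis, O. Burkinshaw: Positive Operators, Springer, Dordrecht (2006).

[3] S. V. Astashkin, F. L. Hernández, E. M. Semenov: Strictly singular inclusions of rearrangement invariant spaces and Rademacher spaces, Studia Math. 193 (2009) 269–283.

[4] E. Bilokopytov: Disjointly non-singular operators on order continuous Banach lattices complement the unbounded norm topology, arXiv:2101.06566 (2021).

[5] E. Bilokopytov: Disjointly non-singular operators and various topologies on Banach lattices, arXiv:2501.03866 (2025).

[6] M. J. Cánovas, F. J. Gómez-Senent, J. Parra: Linear regularity, equirregularity, and intersection mappings for convex semi-infinite inequality systems, Math. Program., Ser. B 123 (2010) 33–60.

[7] M. J. Cánovas, F. J. Gómez-Senent, J. Parra: Regularity modulus of intersection mappings. Application to the stability of equations via splitting into inequalities, J. Convex Anal. 19 (2012) 913–926.

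[8] M. J. Cánovas, M. A. López, B. S. Mordukhovich, J. Parra: Variational analysis in semi-infinite and infinite programming, I: Stability of linear inequality systems of feasible solutions, SIAM J. Optim. 20 (2009) 1504–1526.

[9] W. J. Davis, T. Figiel, W. B. Johnson, A. Pełczyński: Factoring weakly compact operators, J. Funct. Anal. 17 (1974) 311–327.

[10] M. González, A. Martínez-Abejón, A. Martinón: Disjointly non-singular operators on Banach lattices, J. Funct. Anal. 280 (2021) 108944.

[11] A. D. Ioffe, Y. Sekiguchi: Regularity estimates for convex multifunctions, Math. Program., Ser. B 117 (2009) 255–270.

[12] P. Meyer-Nieberg: Banach Lattices, Springer, Berlin (1991).

[13] B. S. Mordukhovich, T. T. A. Nghia: DC optimization approach to metric regularity of convex multifunctions with applications to infinite systems, J. Optim. Theory Appl. 155 (2012) 762–784.

[14] S. Ya. Novikov, E. M. Semenov, F. L. Hernández: Strictly singular embeddings, Funct. Anal. Appl. 36 (2002) 71–73.

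[15] S. M. Robinson: Regularity and stability for convex multivalued functions, Math. Oper. Res. 1 (1976) 130–143.

[16] Ju. N. Vladimirskii: Strictly cosingular operators, Soviet Math. Dokl. 8 (1967) 739–740.

[17] W. Wnuk: Banach Lattices with Order Continuous Norms, PWN, Warsaw (1999).
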